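# Trimmed local linear regression for functional data when the censoring depends on the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the trimmed regression of a right-censored response given a functional covariate, when the censoring time is only conditionally independent of the response. The Kaplan–Meier weights are computed inside blocks of order $\log n$ neighbouring curves. Under positivity, identifiability and design conditions, the known almost complete rate holds with one additional term, which vanishes under independent censoring. We then consider a uniform design in dimension $D$, an $s$-Hölder trimmed regression with $s\le1$, and response and censoring laws that are Hölder in total variation with exponents $\alpha\le s$ and $\gamma\le1$. In this model the classical rate is attainable if and only if $\alpha+\gamma\ge sD/(2s+D)$. Below this threshold, if exactly one of $\alpha,\gamma$ is zero, the optimal exponent is $(\alpha+\gamma)/D$ and our estimator attains it.

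## 1. Introduction

A trimmed estimator ignores the largest residuals, which makes it attractive for lifetimes contaminated by outliers.

For functional covariates, we use the local linear method of [3]; see [9] for recent almost complete (a.co.) rates and [2] for robust kernel estimation under censoring. Trimming, censoring and local linear fitting were combined in [1], whose Theorem 3.1 states the rate
$$O\big(h^{\min(b_1,b_2)}\big)+O_{a.co.}\Big(\sqrt{\log n/(n\phi_x(h))}\Big).$$
Here $b_1,b_2$ are Hölder exponents in the covariate and in the location parameter, and $\phi_x$ is the small ball probability. That theorem requires the censoring time to be independent of both the response and the covariate.

Censoring that depends on the covariate is usually handled by Beran's conditional Kaplan–Meier estimator, under smoothness assumptions on the conditional laws [4, 6]. Doubly robust transformations [15, 16] reduce the resulting error to a product of two estimation errors.

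We instead use blocks so small that no conditional law is estimated accurately. The random errors average out over the blocks. The bias is a product of two differences between *neighbouring observations*, which in finite dimension is polynomially smaller than the product of the two smoothing rates. A lower bound shows that the resulting condition for the classical rate is necessary. To our knowledge, both results are new for censored regression.

Several ingredients have precedents. We use Efron's redistribution to the right [5], and averages of stratified Kaplan–Meier estimators appear in [11]. The closest results concern treatment effects without censoring, where the same threshold occurs [7, 8]. Below the threshold, we show that the minimax exponent of [8] can be unattainable under censoring. The exponent $(\alpha+\gamma)/D$ is the one suggested in [13] for missing-data functionals with a rough design density. Our lower bound combines mixtures over small cells, as in [8, 14], with Prouhet's even–odd device in the matrix form used in [12].

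Section 2 defines the estimator, Section 3 states the results and Section 4 illustrates them. The proofs are in Section 5, and Section 6 concludes.

## 2. The trimmed local linear estimator

Let $(X_i,Y_i,C_i)$, $1\le i\le n$, be independent copies of $(X,Y,C)$ in $\mathcal F\times\mathbb R^2$, where $(\mathcal F,d)$ is a semi-metric space. We observe $X_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=1_{\{Y_i\le C_i\}}$. Write
$$S_z(t)=P(Y>t\mid X=z),\qquad G_z(t)=P(C>t\mid X=z).$$
For a trimming level $q>0$, put
$$\psi(y)=y1_{\{|y|<q\}},\qquad \rho(y)=\tfrac12\min(y^2,q^2),\qquad M(z,t)=E[\rho(Y-t)\mid X=z].$$
The trimmed regression $\theta_z$ is the minimizer of $M(z,\cdot)$.

Fix $x\in\mathcal F$ and a time horizon $\tau$. As in [1], $\beta$ and $\Delta$ are known functions with $\beta(x,x)=0$ and $|\Delta|=d$. We set $\beta_i=\beta(X_i,x)$ and $K_i=K(\Delta(x,X_i)/h)$, where $K$ is a kernel and $h=h_n$ a bandwidth.

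For a block of indices $J$, let $R_J(t)=\#\{i\in J:T_i>t\}$. The Kaplan–Meier weights of the block are, with $0/0=0$,
$$w_i=\frac{\delta_i1_{\{T_i\le\tau\}}}{\widehat G_J(T_i)}\quad(i\in J),\qquad \widehat G_J(t)=\prod_{j\in J:\ \delta_j=0,\ T_j\le t}\frac{R_J(T_j)}{R_J(T_j)+1}.$$

The estimator $\widehat\theta_x$ of [1], with its weights evaluated at $T_i$ and cut at $\tau$, uses the single block $\{1,\dots,n\}$. It is the intercept $a$ of a minimizer of
$$\sum_i w_i\,\rho(T_i-a-b\beta_i)K_i.\tag{1}$$

Our estimator uses blocks of size $k=k_n$, formed from the observations with $d(x,X_i)\le h$:

1. Among the unassigned points, choose one whose distance to its $(k-1)$-th nearest unassigned neighbour is smallest. Ties are broken by index.
2. This point and these $k-1$ neighbours form a block $J$. Call that distance $r_J$.
3. Repeat until fewer than $k$ points remain, and discard them.

We define $\widetilde\theta_x$ as the intercept of a minimizer of
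$$\sum_J\frac1k\sum_{i,j\in J}w_i\,\rho(T_i-a-b\beta_j)K_j.\tag{2}$$
Thus each response is replaced by the Kaplan–Meier distribution of its block.

Both criteria are minima of finitely many nonnegative quadratic functions, so global minimizers exist. The results hold for any of them.

## 3. Assumptions and main results

The letters $A$ and $c$ denote generic positive constants. Let $B(x,h)$ be the closed ball and $\phi_x(h)=P(X\in B(x,h))$. A *line* is a function $\ell=a+b\beta(\cdot,x)$, and $\|\ell\|_h=\sup_{B(x,h)}|\ell|$. With $\|\cdot\|_V$ the total variation of a function on $\mathbb R$, define
$$\chi(z,z')=\min\big\{\|S_z-S_{z'}\|_\infty\|G_z-G_{z'}\|_V,\ \|S_z-S_{z'}\|_V\|G_z-G_{z'}\|_\infty\big\},$$
$$\omega(h)=\sup_{z\in B(x,h)}|\theta_z-\theta_x|,\qquad \omega_1(h)=\inf_b\sup_{z\in B(x,h)}|\theta_z-\theta_x-b\beta(z,x)|.$$

The following conditions concern $z,z'$ in a fixed ball around $x$, and small $h$.

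**(A1)** Given $X=z$, the variables $Y$ and $C$ are independent, $G_z$ is continuous, and $S_z(\tau)G_z(\tau)\ge\pi$ for a constant $\pi>0$.

**(A2)** We have $\theta_z+q\le\tau$, $\omega(h)\to0$ as $h\to0$, and, for some $\kappa>0$,
$$M(z,t)-M(z,\theta_z)\ge\kappa\min(|t-\theta_z|,q)^2\qquad(t\in\mathbb R).$$

**(A3)** We have $0\le K\le1_{[-1,1]}$ and $\|\beta(\cdot,x)\|_h<\infty$. For some $c_0>0$ and all lines $\ell$,
$$E[K_1\ell(X_1)^2]\ge c_0\phi_x(h)\|\ell\|_h^2.$$

**(A4)** $\chi(z,z')\le A_0\,d(z,z')^\lambda$ for some $A_0\ge0$ and $\lambda>0$.

**(A5)** $h\to0$, $k\ge24\pi^{-1}\log n$, and $k/(n\phi_x(h))\to0$.

Under independent censoring, (A4) holds with $A_0=0$. It also holds if just one of $z\mapsto S_z$ and $z\mapsto G_z$ is $\lambda$-Hölder in the supremum norm, however irregular the other is. Condition (A3) holds for every design when $K=1_{[-1,1]}$ and $\beta=0$.

Let $\mathcal N_h(r)\le\infty$ be the least number of sets of diameter at most $r$ that cover $B(x,h)$ up to a null set for the law of $X$. Put
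$$\mathcal D_n=\int_0^{2h}\min\Big\{1,\frac{k\,\mathcal N_h(r)}{n\phi_x(h)}\Big\}\lambda r^{\lambda-1}dr\ \le\ (2h)^\lambda .$$

**Theorem 3.1.** *(i) Under (A1)–(A5),*
$$|\widetilde\theta_x-\theta_x|=O\big(\omega(h)+A_0\mathcal D_n\big)+O_{a.co.}\Bigg(\sqrt{\frac{\log n}{n\phi_x(h)}}\Bigg).$$

*(ii) Let $C$ have a continuous law and be independent of $(X,Y)$, with $P(T>\tau)>0$. Assume (A2), (A3), $h\to0$ and $\log n/(n\phi_x(h))\to0$. Then*
$$|\widehat\theta_x-\theta_x|=O(\omega_1(h))+O_{a.co.}\Bigg(\sqrt{\frac{\log n}{n\phi_x(h)}}\Bigg).$$

*In both parts, for large $n$, the error exceeds $A$ times the sum of the displayed terms with probability at most $An^{-2}$. In (i), $A$ depends only on $q,\kappa,\pi,c_0,\lambda$.*

**Comparison with [1].** Two requirements are left implicit in [1]. The first is that the weights be bounded, that is, $P(T>\tau)>0$ for some $\tau>\theta_x+q$. The second is that the target be identified:
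$$\liminf_{z\to x}\ \inf_{|t-\theta_x|\ge\eta}\{M(z,t)-M(z,\theta_x)\}>0\quad\text{for every }\eta>0.\tag{3}$$
Some such condition is needed, because the equation $E\psi(Y-t)=0$ can have several regular roots.

Hypothesis (H2) of [1] and nonzero curvature at $\theta_x$ give $\partial_t^2M\ge c$ near $(x,\theta_x)$ and $|\partial_tM(z,\theta_x)|\le A\,d(x,z)^{b_1}$. Hence $M(z,\cdot)$ has a local minimum within $A\,d(x,z)^{b_1}$ of $\theta_x$, with quadratic growth, and (3) makes it global. So (A2) holds with $\omega(h)=O(h^{b_1})$. Hypotheses (H1), (H3) and (H4) serve in [1] to give the normalized design matrix a positive definite limit, and (A3) retains only the resulting lower bound.

Theorem 3.1 therefore recovers the rate of [1], without the exponent $b_2$ and without differentiability of $M$ or $K$. Part (ii) gives a bias $O(h^2)$ whenever $\theta_z=\theta_x+b\beta(z,x)+O(d(x,z)^2)$. Part (i) removes the independence of $C$ and $X$.

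To study sharpness, take $\mathcal F=[0,1]^D$ with the supremum distance, which is a space of step curves. Let $X$ be uniform, $q=1$ and $\tau=2$. For $0<s\le1$, $0\le\alpha\le s$ and $0\le\gamma\le1$, let $\mathcal P(s,\alpha,\gamma)$ consist of the laws satisfying (A1) and (A2) on $\mathcal F$ with $\pi=1/8$, $\kappa=1/12$, and
$$|\theta_z-\theta_{z'}|\le2d(z,z')^s,\quad \|S_z-S_{z'}\|_V\le2d(z,z')^\alpha,\quad \|G_z-G_{z'}\|_V\le2d(z,z')^\gamma .$$
An exponent zero imposes no restriction. A rate $v_n$ is *attainable* if some estimators $\check\theta_n$ and some $A$ satisfy
$$\sum_n\sup_{\mathcal P}P(|\check\theta_n-\theta_x|>Av_n)<\infty.$$
Put $\lambda^*=sD/(2s+D)$.

**Theorem 3.2.** *Let $\lambda=\alpha+\gamma>0$.*

*(i) For any $K,\beta$ satisfying (A3), with $k=\lceil192\log n\rceil$ and $h=(\log n/n)^{1/(2s+D)}$, the estimator $\widetilde\theta_x$ attains the rate $(\log n/n)^{\min(\lambda,\lambda^*)/D}$.*

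*(ii) No rate $o\big((\log n/n)^{s/(2s+D)}\big)$ is attainable.*

*(iii) Let $L\ge1$ be an integer such that $\lambda_L:=\max(\alpha,\gamma)+L\min(\alpha,\gamma)<\lambda^*$. Then, for some $c>0$ and all large $n$,*
$$\inf_{\check\theta_n}\sup_{\mathcal P}P\big(|\check\theta_n-\theta_x|\ge c\,n^{-e_L}\big)\ge\frac14,\qquad e_L=\frac{L+1}{2+D/s+LD/\lambda_L}.$$

**Corollary 3.3.** *On $\mathcal P(s,\alpha,\gamma)$, the rate $(\log n/n)^{s/(2s+D)}$ is attainable if and only if $\alpha+\gamma\ge\lambda^*$. If $0<\alpha+\gamma<\lambda^*$ and $\alpha\gamma=0$, then $(\log n/n)^{(\alpha+\gamma)/D}$ is attainable, and $n^{-e}$ is not attainable for any $e>(\alpha+\gamma)/D$.*

The estimator does not use $\alpha$ or $\gamma$. In any semi-metric space, if $\omega(h)=O(h^s)$ and $\lambda\ge s$, the term $\mathcal D_n$ is absorbed by $O(h^s)$. Since $\lambda^*\to s$ as $D\to\infty$, no smaller exponent suffices for all spaces.

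## 4. Numerical illustration

Let $X$ be uniform on $[0,1]$ and $Y=m(X)+\varsigma(X)\epsilon$, with an independent standard normal error $\epsilon$. Suppose that $m$ is Lipschitz with $m+q\le\tau$, and that $\varsigma$ is $\alpha$-Hölder with values in $[1,2]$. Given $X$, let $C$ be exponential and independent of $Y$, its rate being any measurable function of $X$ with values in $[1,2]$.

Then $\theta_z=m(z)$ and Theorem 3.1(i) applies with $\lambda=\alpha$. It gives the uncensored rate $(\log n/n)^{1/3}$ as soon as $\alpha\ge1/3$.

The table lists exponents of $n^{-1}$ for $\mathcal P(1,\alpha,\gamma)$ with $D=1$. The product bound is $\alpha/(2\alpha+1)+\gamma/(2\gamma+1)$, the usual doubly robust remainder when both laws are estimated at their standard smoothing rates.

| $\alpha$ | $\gamma$ | Product bound | $\widetilde\theta_x$ | No estimator exceeds |
|---|---|---|---|---|
| 1/3 | 0 | 1/5 | 1/3 | 1/3 |
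| 1/6 | 1/6 | 1/4 | 1/3 | 1/3 |
| 1/4 | 0 | 1/6 | 1/4 | 1/4 |
| 1/8 | 1/8 | 1/5 | 1/4 | 2/7 |

The minimax exponent of [8] is our $e_1$. In the third row it equals $2/7$, which cannot be reached under censoring, although the design is known.

## 5. Proofs

### 5.1. The block weights

In this subsection we condition on the covariates and write $S_i=S_{X_i}$, $G_i=G_{X_i}$. For the indices in the blocks, all the variables $Y_i,C_i$ are then independent and the $G_i$ are continuous. Ties involving a censoring time therefore have probability zero. Put
$$\Gamma=\sum_J\frac1{|J|}\sum_{i,j\in J}\chi(X_i,X_j).$$

**Lemma 5.1.** *Suppose that each block satisfies $|J|\ge24\pi^{-1}\log n$ and $\sum_{i\in J}P(T_i>\tau)\ge\pi|J|$. There is an event $\mathcal E$ with $P(\mathcal E^c)\le n^{-2}$ and the following property.*

*Let $\varphi_i:\mathbb R\to[0,1]$ be nonincreasing functions vanishing on $(\tau,\infty)$, at most $N\ge1$ of which are nonzero. Assume that in each block either all the $\varphi_i$ coincide or all the $G_i$ coincide. Then, with $A$ depending only on $\pi$,*
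$$P\Big(\mathcal E\cap\Big\{\Big|\sum_i\big(w_i\varphi_i(T_i)-E\varphi_i(Y_i)\big)\Big|>A\big(\sqrt{N\log n}+\Gamma\big)\Big\}\Big)\le2n^{-8}.$$

*Proof.* **Step 1: bounded weights.** For a block $J$, write $R=R_J$, $r_0=\pi|J|/2$ and $\mathcal E_J=\{R(\tau)\ge r_0\}$. Chernoff's bound gives $P(\mathcal E_J^c)\le e^{-\pi|J|/8}\le n^{-3}$. Let $\mathcal E=\bigcap_J\mathcal E_J$ and
$$W(t)=\prod_{j\in J:\ \delta_j=0,\ T_j\le t}\Big(1+\frac1{R(T_j)\vee r_0}\Big)\le e^{2/\pi},\qquad \Phi_J=\sum_{i\in J}\delta_iW(T_i)\varphi_i(T_i).$$
On $\mathcal E_J$ we have $W=1/\widehat G_J$ up to time $\tau$. Hence $\Phi:=\sum_J\Phi_J$ equals $\sum_iw_i\varphi_i(T_i)$ on $\mathcal E$.

**Step 2: an identity for the mean.** Put $\xi_i=\varphi_i(Y_i)$ and consider
$$t\longmapsto\sum_{i\in J}\xi_i\,W(t\wedge Y_i)1_{\{C_i>t\wedge Y_i\}}.$$
This step function starts at $\sum_{i\in J}\xi_i$ and equals $\Phi_J$ at $\tau$. It jumps only at the times $t=C_j<Y_j$, by
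$$W(t-)\Big(\frac{\sum_{i\in J:\,T_i>t}\xi_i}{R(t)\vee r_0}-\xi_j\Big).$$
On $\mathcal E_J$, therefore, $\Phi_J-\sum_{i\in J}\xi_i$ equals
$$\Psi_J=\sum_{i\ne j}1_{\{C_j\le\tau,\ C_j<Y_j,\ C_j<T_i\}}\frac{W(C_j-)}{R(C_j)\vee r_0}(\xi_i-\xi_j).$$
Both quantities are always bounded by $A|J|$, so their means differ by at most $A|J|n^{-3}$.

Let $R_{ij}=R_{J\setminus\{i,j\}}$. On the event in the indicator, the fraction equals $H_{ij}(C_j)$, where
$$H_{ij}(t)=\frac1{(R_{ij}(t)+1)\vee r_0}\prod_{l\ne i,j:\ \delta_l=0,\ T_l<t}\Big(1+\frac1{(R_{ij}(T_l)+2)\vee r_0}\Big).$$
This function is symmetric in $(i,j)$, nondecreasing, at most $A/|J|$, and independent of subjects $i$ and $j$. Put
$$m_{ij}=EH_{ij},\qquad U_i(t)=E[\xi_i1_{\{Y_i>t\}}],\qquad \Omega_{ij}=U_iS_j-U_jS_i.$$
Conditioning on $C_j$ shows that the $(i,j)$ term of $\Psi_J$ has mean $-\int_{-\infty}^\tau m_{ij}\Omega_{ij}G_i\,dG_j$. Adding the $(j,i)$ term gives
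$$E\Psi_J=\sum_{i<j}\int_{-\infty}^\tau m_{ij}\,(U_iS_j-U_jS_i)\,(G_j\,dG_i-G_i\,dG_j).\tag{4}$$

**Step 3: the product bound.** If the $G_i$ coincide, (4) is zero. Otherwise $\varphi_i=\varphi_j=\varphi$, and we write
$$\Omega_{ij}=(U_i-U_j)S_j-U_j(S_i-S_j).$$
The sets $\{y>t:\varphi(y)>u\}$ are intervals. Integrating over $u\in[0,1]$ gives $\|U_i-U_j\|_\infty\le2\|S_i-S_j\|_\infty$. Also $\|U_i-U_j\|_V\le\|S_i-S_j\|_V$. These differences vanish at $+\infty$, and $S_j,U_j,m_{ij}$ are monotone. Hence
$$\|m_{ij}\Omega_{ij}\|_\infty\le\frac A{|J|}\|S_i-S_j\|_\infty,\qquad \|m_{ij}\Omega_{ij}\|_V\le\frac A{|J|}\|S_i-S_j\|_V.$$

With $g=G_i-G_j$, the measure in (4) is $G_j\,dg-g\,dG_j$. Its total variation is at most $2\|g\|_V$. Its primitive $G_j(t)g(t)-2\int_{-\infty}^tg\,dG_j$ is continuous and bounded by $3\|g\|_\infty$.

Bounding each integral in (4) directly, or after integration by parts, shows that its absolute value is at most $A\chi(X_i,X_j)/|J|$. Thus
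$$\Big|E\Phi-\sum_iE\xi_i\Big|\le A(\Gamma+n^{-2}).$$

**Step 4: concentration.** Change one pair $(T_l,\delta_l)$, with $l\in J$. Every other $R(T_j)$ changes by at most one, and $r\mapsto\log(1+1/(r\vee r_0))$ is $r_0^{-2}$-Lipschitz. So $\log W$ changes uniformly by at most $|J|r_0^{-2}+r_0^{-1}\le A/|J|$.

Let $N_J$ count the nonzero $\varphi_i$ in $J$. Then $\Phi$ changes by at most $c_l=A(1_{\{\varphi_l\ne0\}}+N_J/|J|)$, and $\sum_lc_l^2\le AN$. McDiarmid's inequality [10],
$$P(|\Phi-E\Phi|>u)\le2\exp\Big(-2u^2\Big/\sum_lc_l^2\Big),$$
completes the proof. ∎

### 5.2. Proof of Theorem 3.1

We treat both parts together.

- In (i), let $I$ be the union of the blocks. Put $p_{ij}=1/k$ if $i,j$ share a block, and $p_{ij}=0$ otherwise.
- In (ii), let $I=\{i:X_i\in B(x,h)\}$, $p_{ij}=1_{\{i=j\}}$, $A_0\mathcal D_n=0$ and $\pi=P(T>\tau)/2$.

In both cases $(p_{ij})$ is doubly stochastic on $I$, and the criterion is
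$$\widehat Q(\ell)=\sum_{i,j\in I}p_{ij}K_jw_i\,\rho(T_i-\ell(X_j)).$$
Put $N=|I|$ and $\varepsilon_n=A_0\mathcal D_n+\sqrt{\log n/(n\phi_x(h))}$.

Let $f_0=\beta(\cdot,x)/\|\beta(\cdot,x)\|_h$, with $f_0=0$ if the denominator vanishes. Since $f_0(x)=0$, every line can be written on $B(x,h)$ as
$$\ell=a+b'f_0,\qquad |a|\le\|\ell\|_h,\quad|b'|\le2\|\ell\|_h.\tag{5}$$

**Lemma 5.2.** *For large $n$, with probability at least $1-n^{-2}$, the blocks satisfy the hypotheses of Lemma 5.1, and*
$$\tfrac14n\phi_x(h)\le N\le2n\phi_x(h),\qquad \Gamma\le AN A_0\mathcal D_n,\qquad \sum_{j\in I}K_j\ell(X_j)^2\ge cN\|\ell\|_h^2\ \text{ for all }\ell.$$

*Proof.* Consider the number of points in $B(x,h)$ and the sums $\sum_jK_jf_0(X_j)^m$, $m=0,1,2$. By Bernstein's inequality, for any fixed $\eta>0$, all four are within $\eta n\phi_x(h)$ of their means, except with probability $8e^{-cn\phi_x(h)}$. In (i), only $o(n\phi_x(h))$ points are discarded. For small $\eta$, (A3) and (5) give the first and third claims.

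The hypotheses on the blocks follow from (A1) and (A5) in (i). In (ii) they follow from Hoeffding's inequality for $\sum_iP(T_i>\tau\mid X_i)$, and $\Gamma=0$.

It remains to bound $\Gamma$ in (i). When a block with $r_J>r$ is first formed, each set of diameter at most $r$ contains fewer than $k$ unassigned points. So at most $\mathcal N_h(r)$ of the $N/k$ blocks have $r_J>r$. Each block has diameter at most $2r_J$, and $r_J\le2h$. Hence
$$\Gamma\le2^\lambda A_0k\sum_Jr_J^\lambda\le2^\lambda A_0\int_0^{2h}\min\{N,k\mathcal N_h(r)\}\lambda r^{\lambda-1}dr\le ANA_0\mathcal D_n.\qquad∎$$

From now on, fix covariates in this event. Let $\mu_i$ be the point mass $w_i$ at $T_i$, minus the conditional law of $Y_i$ restricted to $(-\infty,\tau]$. For $f\in\{1,f_0^+,f_0^-\}$, put
$$Z_f(\ell)=\sum_{i,j\in I}p_{ij}K_jf(X_j)\,\mu_i\big((-\infty,\ell(X_j)]\big).$$

**Lemma 5.3.** *With conditional probability at least $1-An^{-2}$, we have $Z^*:=\max_f\sup_\ell|Z_f(\ell)|\le AN\varepsilon_n$.*

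*Proof.* Using quantiles, choose a set $\mathcal T$ of at most $n^2$ points such that the law of each $Y_i$ gives mass at most $1/n$ to each component of $\mathbb R\setminus\mathcal T$. For $t\in\mathcal T$, let $\mathcal H^\pm(t)=(-\infty,t]$. For $t$ in a component $(t',t'')$, let $\mathcal H^-(t)=(-\infty,t']$ and $\mathcal H^+(t)=(-\infty,t'')$. Define
$$\varphi_i^\pm(y)=1_{\{y\le\tau\}}\sum_{j\in I}p_{ij}K_jf(X_j)1_{\{y\in\mathcal H^\pm(\ell(X_j))\}}\quad(i\in I),$$
and $\varphi_i^\pm=0$ for $i\notin I$. These families satisfy the conditions of Lemma 5.1.

They depend on $\ell$ only through the signs of at most $n^3$ affine functions of $(a,b)$. There are therefore at most $An^6$ such families. Since $w_i\ge0$,
$$\sum_i\int\varphi_i^-d\mu_i-1\le Z_f(\ell)\le\sum_i\int\varphi_i^+d\mu_i+1.$$
Lemmas 5.1 and 5.2 and a union bound give the result. ∎

We now prove the theorem. Let $M^\tau(z,t)=E[\rho(Y-t)1_{\{Y\le\tau\}}\mid X=z]$. Then
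$$\kappa\min(|t-\theta_z|,q)^2\le M^\tau(z,t)-M^\tau(z,\theta_z)\le\tfrac12(t-\theta_z)^2.\tag{6}$$
The left inequality follows from (A2), because $\rho(Y-\theta_z)$ takes its maximal value when $Y>\tau$. For the right inequality, $M^\tau(z,t)-t^2/2$ is concave. So the difference in (6) is at most $u(t-\theta_z)+(t-\theta_z)^2/2$ for some real $u$, and its nonnegativity forces $u=0$.

In (i), take $\ell^*\equiv\theta_x$ and $\mathsf b=\omega(h)$. In (ii), take $\ell^*=\theta_x+b\beta(\cdot,x)$, with $b$ achieving $\omega_1(h)$ to within $1/n$, and $\mathsf b=\omega_1(h)+1/n$. In both cases $|\ell^*(X_j)-\theta_{X_i}|\le\mathsf b$ whenever $p_{ij}>0$.

Put $Q(\ell)=\sum_{i,j}p_{ij}K_jM^\tau(X_i,\ell(X_j))$. For a line $\ell$, write $g=\ell-\ell^*$ and $\varrho=\min(\|g\|_h,q)$; we may assume $\varrho>0$. We have
$$\min(|u+u'|,q)^2\ge\tfrac12\min(|u|,q)^2-u'^2,\qquad \min(|g(X_j)|,q)\ge\frac{\varrho\,|g(X_j)|}{\|g\|_h}.$$
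Together with (6) and Lemma 5.2, these inequalities give
$$Q(\ell)-Q(\ell^*)\ge cN\varrho^2-AN\mathsf b^2.\tag{7}$$

Next, let $V=(\widehat Q-Q)(\ell)-(\widehat Q-Q)(\ell^*)$. The identity $\rho(y)=q^2/2-\int1_{\{y\le u\}}\psi(u)\,du$ gives $|V|\le2q^2Z^*$. Moreover,
$$\rho(y-\ell)-\rho(y-\ell^*)=-g\int_0^1\psi^\circ(y-\ell^*-vg)\,dv,\qquad \psi^\circ(y)=y1_{(-q,q]}(y).$$
The function $\psi^\circ(y)$ is the integral of $1_{\{y\le u\}}$ against a signed measure of total variation $4q$: masses $q$ at $\pm q$, minus Lebesgue measure on $[-q,q]$. By (5), $|V|\le20q\|g\|_hZ^*$. Combining the two bounds gives $|V|\le20q\varrho Z^*$.

If $\ell$ minimizes $\widehat Q$, then (7) and Lemma 5.3 give $c\varrho^2\le A\mathsf b^2+A\varrho\varepsilon_n$. Hence $\varrho\le A(\mathsf b+\varepsilon_n)$, which is less than $q$ for large $n$. Therefore $|\ell(x)-\theta_x|\le\|g\|_h=\varrho$. ∎

### 5.3. Proofs of Theorem 3.2 and Corollary 3.3

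**Lemma 5.4.** *Let $q=1$, $0<\varepsilon\le1/4$ and $1/3\le\sigma\le2/3$. Suppose that $Y\in(0,\varepsilon)$ with probability $1-\sigma$, and that $Y$ is uniform on each of $(1/4,1/2)$ and $(3,4)$ with probability $\sigma/2$. Then the growth inequality in (A2) holds with $\kappa=1/12$ and*
$$\theta=\frac{3\sigma/16+E[Y1_{\{Y<\varepsilon\}}]}{1-\sigma/2}\in[0,1/2].\tag{8}$$

*Proof.* Let $w=1-\sigma/2\ge2/3$. On $[-1/2,1]$, we have $M(t)-M(\theta)=w(t-\theta)^2/2$. This is at least $1/12$ at both endpoints. By monotonicity, the excess remains at least $1/12$ on $(-\infty,-1/2]$ and $[1,2]$. For $t\ge2$, $M(t)\ge1/3$, whereas $M(\theta)\le1/32+1/6$. ∎

**Proof of (i).** Condition (A4) holds with exponent $\lambda'=\min(\lambda,\lambda^*)<D$. Also $\phi_x(h)\ge h^D$, and $\mathcal N_h(r)\le A(h/r)^D$ for $r\le2h$. Thus
$$\mathcal D_n\le\int_0^\infty\min\{1,Ak/(nr^D)\}\lambda'r^{\lambda'-1}dr\le A(k/n)^{\lambda'/D}.$$
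The other two terms in Theorem 3.1(i) are $O((\log n/n)^{\lambda^*/D})$. All the bounds are uniform over $\mathcal P$.

**Proof of (ii).** Let $h=(\log n/n)^{1/(2s+D)}$, $t=c_1h^s$ and $\eta(z)=(1-d(x,z)/h)_+$. Take $C$ uniform on $(5,6)$. For $\nu\in\{0,1\}$, take $Y$ as in Lemma 5.4, uniform on $(0,1/4)$ on its first piece, with $\sigma(z)=1/2+\nu t\eta(z)$. Then $\theta_z=(2+\sigma(z))/(16-8\sigma(z))$.

For small $c_1$, both laws belong to $\mathcal P$, and their values of $\theta_x$ differ by at least $ct$. The Kullback divergence of the samples satisfies $\mathrm{KL}\le Anh^Dt^2\le\frac12\log n$. Every test has maximal error probability at least $e^{-\mathrm{KL}}/4$ [17, Theorem 2.2]. This is at least $n^{-1/2}/4$, which is not summable.

**Proof of (iii).** Write $\alpha_+=\max(\alpha,\gamma)$ and $\alpha_-=\min(\alpha,\gamma)$. For a small constant $c_1$, on which $A$ and $c$ will not depend, put
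$$r=n^{-e_L/\lambda_L},\qquad h=r^{\lambda_L/s},\qquad v=c_1r^{\alpha_-},\qquad t=c_1^{L+1}r^{\lambda_L},$$
and again $\eta(z)=(1-d(x,z)/h)_+$. The definition of $e_L$ and the inequality $\lambda_L<\lambda^*$ give
$$h\ge r,\qquad nr^D\le n^{-c},\qquad t^2nh^D(nr^D)^L=c_1^{2L+2}.\tag{9}$$

*Step 1: a model with successive stages.* Let $m=4^D2^L+1$ and $\varepsilon=tr$. Take numbers $g_0,\dots,g_{2m}$ close to one, with $g_0=g_{2m}=1$, and put $H_l=2^{-l/m}g_l$. Divide $(0,\varepsilon)$ into $2m$ equal consecutive intervals. Assign the even intervals to whichever of $Y,C$ has exponent $\alpha_+$, and the odd intervals to the other. If $\alpha=\gamma$, either choice will do.

The two variables are independent. A variable that has not fallen earlier falls in its interval $l$ with probability $1-H_l/H_{l-1}$, and is then uniform there. Beyond $\varepsilon$, $Y$ is distributed as in Lemma 5.4 and $C$ is uniform on $(5,6)$.

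Then $T$ lies in interval $l$ with probability $H_{l-1}-H_l$, and beyond $\varepsilon$ with probability $1/4$. Given this *label*, the law of $(T,\delta)$ does not depend on the $g_l$. Moreover, $P(T>2)=1/8$ and
$$\sigma=P(Y>\varepsilon)=\tfrac12e^{\pm\Theta},\qquad \Theta=\sum_{p=1}^m\log\frac{g_{2p}}{g_{2p-1}},$$
with the plus sign when $Y$ has the even intervals.

*Step 2: two priors.* For $\nu\in\{0,1\}$, let $\mathcal V_\nu$ be the set of the $2^L$ vectors $\xi=(\xi_0,\dots,\xi_L)\in\{0,1\}^{L+1}$ whose sum has parity $\nu$. Define
$$\Sigma_\nu(u)=\sum_{\xi\in\mathcal V_\nu}\log\frac{1+u\xi_0+v(\xi_1+\dots+\xi_L)}{1+v(\xi_1+\dots+\xi_L)}.$$
In $\Upsilon=\Sigma_1-\Sigma_0$ the denominators cancel, leaving an iterated difference of the logarithm:
$$\Upsilon(u)=L!\int_0^u\int_{[0,v]^L}(1+y_0+\dots+y_L)^{-L-1}\,dy_1\cdots dy_L\,dy_0.$$
Thus $\Upsilon(0)=0$ and $\Upsilon'\ge cv^L$ on $[0,1]$.

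For $j\in\mathbb Z^D$, put
$$\zeta_j(z)=\prod_{i=1}^D\Big(1-\frac{|z_i-rj_i|}r\Big)_+,\qquad \bar\zeta_j(z)=\min\Big\{1,\Big(2-\frac{|z-rj|_\infty}r\Big)_+\Big\}.$$
Then $\sum_j\zeta_j=1$, and $\bar\zeta_j=1$ wherever $\zeta_j>0$. Define $u_j(z)$ by $\Upsilon(u_j(z))=t\,\zeta_j(z)\eta(z)$. This function is bounded by $Ac_1r^{\alpha_+}$ and has Lipschitz constant at most $Ac_1r^{\alpha_+-1}$.

Colour each $j$ by its residue modulo $4$. At any point, at most one function $\bar\zeta_j$ of a given colour is nonzero. Under prior $\nu$, draw independent matrices $\Xi^j$, whose rows are the vectors of $\mathcal V_\nu$ in uniformly random order.

Identify $p\in\{1,\dots,m-1\}$ with a pair consisting of a colour and a row number $\iota$. Summing over the $j$ of that colour, set
$$g_{2p-1}(z)=1+v\sum_j\bar\zeta_j(z)\sum_{l=1}^L\Xi^j_{\iota l},\qquad g_{2p}(z)=g_{2p-1}(z)+\sum_ju_j(z)\Xi^j_{\iota0}.$$
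Finally, under both priors, set $g_{2m-1}(z)=\exp\{\sum_{j\in\mathbb Z^D}\Sigma_0(u_j(z))\}$. For every realization,
$$\Theta(z)=\sum_j\{\Sigma_\nu(u_j(z))-\Sigma_0(u_j(z))\}=\nu t\eta(z).\tag{10}$$

*Step 3: the laws belong to $\mathcal P$.* For even $l$, the function $g_l/g_{l-1}-1$ is bounded by $Ac_1r^{\alpha_+}$ and has Lipschitz constant at most $Ac_1r^{\alpha_+-1}$. It is therefore $\alpha_+$-Hölder with constant $Ac_1$. For odd $l$, the same holds with $\alpha_-$.

The distance $\|\cdot\|_V$ between two laws of $Y$, or of $C$, is at most twice the sum of the absolute differences of the ratios $H_l/H_{l-1}$ assigned to that variable. This gives the conditions on $S_z$ and $G_z$ for small $c_1$.

The function $E[Y1_{\{Y<\varepsilon\}}\mid X=z]$ is bounded by $\varepsilon=o(t)$ and has Lipschitz constant at most $A\varepsilon/r=At$. By Lemma 5.4 and (10), (A2) holds and $\theta_z$ is $s$-Hölder with constant $Ac_1$. Since $\eta(x)=1$, any two values of $\theta_x$ under different priors are at least $ct$ apart for large $n$.

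*Step 4: the mixtures are close.* Flipping one column exchanges the two distributions of a matrix $\Xi^j$. Hence a monomial in the matrix entries has the same mean under both priors, unless it involves all $L+1$ columns of some matrix.

Condition on the covariates, and join two of them when their distance is less than $4r$. Different connected components involve different matrices, so their labels are independent under each mixture. Counting trees shows that a component with more than $L'$ points exists with probability at most $A_{L'}n(nr^D)^{L'}$. By (9), this tends to zero for a sufficiently large fixed $L'$.

Consider a component with at most $L'$ points. The probability of a given set of labels is the prior mean of a product with one factor per point. Each factor is at least $c$ and is affine in a bounded number of matrix entries. Entries of column $0$ have coefficients bounded by $Ac_1r^{\alpha_+}$, which vanish outside $B(x,h)$. The other entries have coefficients bounded by $Av$.

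Expand this product. Its two means agree unless the component has more than $L$ points and meets $B(x,h)$. In that case they differ by at most $Ac_1r^{\alpha_+}v^L=At$. The squared Hellinger distance for such a component is then at most $At^2$.

Each such component contains a tree on $L+1$ points rooted in $B(x,h)$. Their expected number is therefore at most $Anh^D(nr^D)^L$. Squared Hellinger distance is subadditive over products. By Jensen's inequality and (9), the total variation distance between the two mixtures is at most
$$o(1)+A\{t^2nh^D(nr^D)^L\}^{1/2}=o(1)+Ac_1^{L+1}\le\tfrac12$$
for small $c_1$ and large $n$.

Every test between the mixtures thus has an error probability of at least $1/4$ under one of them. With the separation in Step 3, this proves (iii). ∎

**Proof of Corollary 3.3.** Attainability follows from Theorem 3.2(i). If $0<\lambda<\lambda^*$, then $\lambda_1=\lambda$ and $e_1<s/(2s+D)$, so (iii) excludes the classical rate. The case $\lambda=0$ follows by inclusion of the classes. If $\alpha\gamma=0$, then $\lambda_L=\lambda$ for every $L$, and $e_L\to\lambda/D$ as $L\to\infty$. ∎

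## 6. Conclusion

Kaplan–Meier weights computed in blocks of logarithmic size extend the trimmed local linear estimator to censoring that depends on the covariate. On the classes $\mathcal P(s,\alpha,\gamma)$, they attain the classical almost complete rate whenever any estimator does. Below the threshold, they attain the optimal exponent when one of the two conditional laws has no regularity in the covariate.

Two questions are not settled here. When $\alpha,\gamma>0$ and $\alpha+\gamma<\lambda^*$, our upper and lower exponents differ. Also, the laws used in Theorem 3.2(iii) concentrate on very short time intervals, so additional smoothness in time might permit faster rates.
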